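\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm,algpseudocode}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hh}{{\hat{\mathcal{H}}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\yy}{\mathrm{y}}

\begin{document}
\title{Locating and Isolating All Non-Disconnecting Link Faults in Networks of Output-Strictly Passive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
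\maketitle

\begin{abstract}
A fault monitoring system for a multi-agent network should notice that links have failed, tell which ones, and restore the control goal. Sharf and Zelazo showed that $k-2$ link faults can be isolated in a $k$-connected network of passive agents, using random biases, a convergence assertion protocol, and a list of all fault patterns. We consider nonlinear agents that are output-strictly passive, uniformly over their equilibria, and couple them by bounded static controllers of our choice. The monitor knows the agents' steady-state maps and measures every output with a small bounded error. We show that one constant bias, which leaves the faultless network unaffected, locates any set of faults that keeps the graph connected. It is a multiple of an integer circulation of amplitude below $162\,a2^a$, where $a$ is the arboricity of the graph, whatever the number of agents. On every graph, an amplitude of at least $(2^{a-3}-1)/(2a)$ is necessary. We then give a protocol that restores the desired output whenever any protocol with bounded inputs can. In particular, for a feasible goal, it isolates $k-1$ faults in a $k$-edge-connected graph. All algorithms are deterministic and use polynomial time per step for any number of faults.
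\end{abstract}

\section{Introduction}
Multi-agent systems achieve a common goal by interacting over the links of a graph \cite{OFM}. When links fail, the agents may settle at the wrong output, and in a large network many links can fail during a single run. A monitoring scheme is therefore judged by the fault patterns it covers, the computation it needs, and the measurement errors it tolerates.

Most work on link faults concerns linear networks. In \cite{RP}, a failed link is located from jumps in output derivatives, and \cite{BT} treats topology changes with switched systems theory. A single disconnection in a consensus network is identified in \cite{PV}, and \cite{Zhang} characterizes when a given list of failures is generically isolable. For static flow networks, sparse recovery is used in \cite{Zhao,Ang}, where \cite{Zhao} shows that $\ell_1$-recovery requires the support to contain less than half of every cycle. The number of measurements needed to find one faulty resistor is studied in \cite{FB}.

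For nonlinear agents, the natural tool is passivity \cite{Arcak}, and especially maximal equilibrium-independent passivity (MEIP) \cite{BZA}. Edge controllers with integral action can enforce agreement among such agents without any monitoring \cite{BZA,BDP}, but they do not report which links have failed. The closest work to ours is that of Sharf and Zelazo \cite{SZ}. Building on the indication vectors of \cite{SZid}, they add to the controller outputs a random constant bias from the cycle space, which the agents do not feel until a link fails. They prove that faults can be detected if the graph is $2$-connected, and that $r=k-2$ faults can be isolated if it is $k$-connected \cite[Theorems 6 and 8]{SZ}. For a graph with $m$ edges, their isolation scheme runs $\sum_{\ell\le r}\binom{m}{\ell}$ copies of a convergence assertion protocol, implemented with exact state measurements and a model of the dynamics. The steady-states of different graphs are shown to be distinct, but no bound on their distance is given. To our knowledge, these guarantees have not been improved since.

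We keep the cycle-space bias and the two-phase architecture of \cite{SZ}, and replace the random vectors by integer flows. We assume that the agents are output-strictly passive in a uniform sense (Assumption \ref{as.agents}), that we may choose bounded static edge controllers (Assumption \ref{as.ctrl}), and that the goal is feasible for the faultless network. Let $a$ be the arboricity of the graph and $\Delta$ its maximal degree. We prove the following.
\begin{itemize}
\item Every connected graph has an integer circulation of amplitude below $162\,a2^a$ whose nodal imbalances determine any connected spanning subgraph (Theorem \ref{thm.locating}). Hence one constant bias locates any number of non-disconnecting faults (Theorem \ref{thm.location}). The bound is optimal up to a factor $O(a^2)$ on every graph with $a\ge4$ (Theorem \ref{thm.lower}).
\item For detection in a $2$-connected graph, amplitude $16\Delta$ suffices, and $(\Delta-1)/2$ can be necessary (Theorem \ref{thm.detecting}).
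\item The goal can be restored with bounded inputs if and only if the required steady-state inputs sum to zero on each surviving component, and a single protocol handles all such cases (Theorem \ref{thm.isolation}). This covers all non-disconnecting faults, and thus any $k-1$ faults in a $k$-edge-connected graph.
\end{itemize}
The algorithms are deterministic and use polynomial time per step. They rely only on the steady-state maps and on averaged outputs with small bounded errors.

The main work lies in the first item. Its ingredients include Jaeger's $8$-flow theorem \cite{Jaeger}, Tutte's passage from modular to integer flows \cite{Tutte}, and Tarjan's lowpoint edges \cite{Tarjan}. The problem is a relative of the distinct subset sums problem \cite{Erdos}. Edge labels with distinct subset sums at each node, without a conservation law, are considered in \cite{ML}, and random circulations serve as fingerprints for cuts in \cite{PT}.

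Section \ref{sec.bg} collects background, and Section \ref{sec.prob} gives the problems and the assumptions. Section \ref{sec.diff} constructs the integer flows and proves the lower bounds. Section \ref{sec.mon} turns them into monitoring algorithms, relying on a measurement estimate proved in Section \ref{sec.read}. Section \ref{sec.case} works out an example.

\paragraph*{Notations}
The graph $\G=(\V,\EE)$ is simple and connected, with $n\ge2$ nodes and $m$ edges. Its arboricity $a$ is the least number of forests into which $\EE$ can be partitioned. Subgraphs denoted by $\HH$ are spanning, and are identified with their edge sets. A block is a bridge or a maximal $2$-connected subgraph. Each edge is given an orientation, and the incidence matrix $\E\in\R^{n\times m}$ has $\E_{ie}=1$ if $e$ leaves $i$, $\E_{ie}=-1$ if $e$ enters $i$, and $\E_{ie}=0$ otherwise. The \emph{syndrome} of $\HH$ under $z\in\R^m$ is the vector $\partial_\HH z\in\R^n$ given by
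\[
(\partial_\HH z)_i=\sum_{e\in\HH}\E_{ie}z_e .
\]
Its entries sum to zero on each component of $\HH$. We call $z$ a \emph{circulation} if $\partial_\G z=0$, and call $\|z\|_\infty$ its amplitude. Reversing $e$ and negating $z_e$ changes no syndrome, so edges may be reoriented freely. Congruences of vectors are entrywise.

\section{Diffusively-Coupled Networks and Integer Flows}\label{sec.bg}
\subsection{The Closed Loop and Its Steady-States}
The agents are SISO systems
\[
\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),
\]
where $f_i,h_i$ are locally Lipschitz and the states have any finite dimension. We write $k_i^{-1}(\yy)$ for the constant input at which $\Sigma_i$ has an equilibrium with output $\yy$. The controller on the edge $e$ receives the entry $\zeta_e$ of $\zeta=\E^\top y$ and produces $\mu_e$, to which a bias $w_e$ is added. If $\HH$ is the graph of functioning edges, then
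\begin{equation}\label{eq.loop}
u=-\partial_\HH(\mu+w).
\end{equation}
If the controllers have steady-state maps $\gamma_e$, then a steady-state output $\yy_\HH$ of the closed loop solves
\begin{equation}\label{eq.ss}
k^{-1}(\yy_\HH)+\partial_\HH\big(\gamma(\E^\top\yy_\HH)+w\big)=0 .
\end{equation}

\subsection{Tools from Graph Theory}
We use three classical results.
\begin{prop}\label{prop.tools}
The following statements hold, and the objects in them can be found in deterministic polynomial time.
\begin{enumerate}
\item[i)] \cite{NW,Edmonds} The edges of a graph can be partitioned into $p$ forests if and only if every nonempty node set $X$ spans at most $p(|X|-1)$ edges.
\item[ii)] \cite{Jaeger} Every bridgeless graph has three circulations with entries in $\{0,\pm1\}$ such that each edge is nonzero in at least one of them.
\item[iii)] \cite{ET} The nodes of a $2$-connected graph can be numbered $v_1,\dots,v_n$ so that $v_1,v_n$ are adjacent and every other node has both an earlier and a later neighbor.
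\end{enumerate}
\end{prop}
Part ii) is the $8$-flow theorem, with each of its three even subgraphs oriented along cycles. Its proof reduces to packing three spanning trees, which is a matroid partition problem \cite{Edmonds}.

Recall also that any integer values on the edges outside a spanning tree extend uniquely to an integer circulation, and that the same holds modulo any integer. The next lemma is a form of an observation of Tutte \cite{Tutte}.
\begin{lem}\label{lem.crt}
Let $z^1,\dots,z^s$ be integer circulations, and let $q_1,\dots,q_s$ be pairwise coprime positive integers with product $Q$. One can find in polynomial time an integer circulation $z$ with $\|z\|_\infty<Q$ and $z\equiv z^\ell\pmod{q_\ell}$ for all $\ell$.
\end{lem}
\begin{proof}
By the Chinese remainder theorem, some integer combination $z^0$ of the $z^\ell$ satisfies the congruences. The vector $z^0/Q$ is a real circulation. By the integrality theorem for network flows \cite{Schrijver}, one can find an integer circulation $z'$ with $\lfloor z^0_e/Q\rfloor\le z'_e\le\lceil z^0_e/Q\rceil$ for all $e$. Take $z=z^0-Qz'$.
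\end{proof}

\section{Problem Formulation}\label{sec.prob}
We use the fault model of \cite{SZ}. The graph of functioning edges at time $t$ is $\varsigma(t)$, and faults are permanent, i.e., $\varsigma(t')\subseteq\varsigma(t)$ for $t<t'$. Thus $\varsigma$ changes at most $m$ times, and is eventually equal to a \emph{final graph}. A monitor measures the outputs and may reset the biases. We fix a desired output $\yy^\star$, and put $\uu^\star=k^{-1}(\yy^\star)$ and $\zeta^\star=\E^\top\yy^\star$.

\begin{prob}[Detection]\label{pr.det}
Find a protocol such that in a faultless run $y(t)\to\yy^\star$ and no fault is declared, while a fault is declared whenever some, but not all, of the edges fail.
\end{prob}
\begin{prob}[Location]\label{pr.loc}
Find a protocol whose bias never changes, such that $y(t)\to\yy^\star$ in a faultless run, and the monitor's estimate is eventually equal to the final graph whenever that graph is connected.
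\end{prob}
\begin{prob}[Isolation]\label{pr.iso}
Given $r$, find a protocol such that $y(t)\to\yy^\star$ in every run with at most $r$ faults.
\end{prob}
Problems \ref{pr.det} and \ref{pr.iso} are the two problems posed in \cite{SZ}.

\subsection{Assumptions}
\begin{assump}\label{as.agents}
Each $k_i^{-1}:\R\to\R$ is a continuous function. There is a convex function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$ and with $\omega(s)/s\to\infty$ as $s\to\infty$, such that for every $i$ and every $\yy\in\R$, some $C^1$ function $S_{i,\yy}(x_i)\ge0$ satisfies
\begin{equation}\label{eq.pass}
\dot S_{i,\yy}\le\big(u_i-k_i^{-1}(\yy)\big)(y_i-\yy)-\omega(|y_i-\yy|)
\end{equation}
along all trajectories. For each agent, either these functions are radially unbounded, or bounded inputs produce bounded states.
\end{assump}
Output-strictly MEIP agents with passivity index $\rho>0$ satisfy \eqref{eq.pass} with $\omega(s)=\rho s^2$. Evaluating \eqref{eq.pass} at an equilibrium with output $\yy'$ gives
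\[
\big(k_i^{-1}(\yy')-k_i^{-1}(\yy)\big)(\yy'-\yy)\ge\omega(|\yy'-\yy|).
\]
Hence $k_i^{-1}$ is an increasing homeomorphism of $\R$, whose inverse we denote by $k_i$. Also, the right-hand side of \eqref{eq.pass} is bounded above when $u_i$ is bounded, so solutions with bounded inputs exist for all time.

\begin{rem}
The hypotheses of \cite{SZ} also allow agents that are merely MEIP, with the strictness placed in the controllers. Some further condition is needed in that case. Identical agents with transfer function $\frac1{s+1}+\frac{s}{s^2+1}$ are MEIP with $k_i^{-1}(\yy)=\yy$. As $\sum_iu_i=0$, the sum of their outputs has an undamped mode which no edge controller affects. We return to the setting of \cite{SZ} in Remark \ref{rem.old}.
\end{rem}

\begin{assump}\label{as.ctrl}
The controllers are static, $\mu_e=g_e(\zeta_e)$, where $g_e$ is nondecreasing and locally Lipschitz, $g_e(\zeta_e^\star)=0$, and $\sum_{e\ni i}\sup|g_e|\le\delta$ for every node $i$.
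\end{assump}
This is a design choice, and the number $\delta>0$ is specified in Section \ref{sec.mon}. It limits the amplitude of the controllers but not their slope, so any monotone, locally Lipschitz static controller can be shifted and saturated to satisfy it.

We call $\HH$ \emph{balanced} if $\sum_{i\in X}\uu_i^\star=0$ for every component $X$ of $\HH$. Part i) below is the usual passivity argument \cite{Arcak,BZA}.
\begin{prop}\label{prop.conv}
Let Assumption \ref{as.agents} hold, and let $\HH$ be the final graph.
\begin{enumerate}
\item[i)] If Assumption \ref{as.ctrl} holds and $\partial_\HH w(t)=-\uu^\star$ for all large $t$, then $y(t)\to\yy^\star$.
\item[ii)] If $y(t)\to\yy^\star$ under any controllers and biases for which $u(t)$ is bounded, then $\HH$ is balanced.
\end{enumerate}
\end{prop}
\begin{proof}
i) For large $t$, \eqref{eq.loop} gives
\[
(u-\uu^\star)^\top(y-\yy^\star)=-\sum_{e\in\HH}g_e(\zeta_e)(\zeta_e-\zeta^\star_e)\le0 .
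\]
Thus $V=\sum_iS_{i,\yy_i^\star}$ satisfies $\dot V\le-\sum_i\omega(|y_i-\yy_i^\star|)$. The inputs and states are bounded, so the last sum is uniformly continuous in $t$. It is also integrable, so it tends to zero by Barbalat's lemma.

ii) Suppose that $\sum_{i\in X}\uu_i^\star\ne0$ for a component $X$. By continuity, there is a small $s\ne0$ such that the numbers $\uu_i=k_i^{-1}(\yy_i^\star+s)$ satisfy $s\sum_{i\in X}\uu_i<0$. For large $t$ we have $\sum_{i\in X}u_i=0$, so
\[
\frac{d}{dt}\sum_{i\in X}S_{i,\yy_i^\star+s}\le\sum_{i\in X}(u_i-\uu_i)(y_i-\yy_i^\star)+s\sum_{i\in X}\uu_i .
\]
The right-hand side tends to a negative constant, which is impossible as the storage functions are nonnegative.
\end{proof}

By part ii), even the faultless network requires $\sum_i\uu_i^\star=0$. We assume this \emph{feasibility condition} from now on. Every connected spanning subgraph is then balanced.

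For a balanced $\HH$, choose a spanning tree of each component by some fixed rule. There is a unique vector $\varphi^\HH$ supported on this forest with $\partial_\HH\varphi^\HH=-\uu^\star$. For a forest edge $e$, the number $|\varphi_e^\HH|$ is the absolute value of the sum of $\uu^\star$ over either of the two subtrees that $e$ separates. The subtrees hanging from a node are disjoint, so
\begin{equation}\label{eq.load}
\sum_{e\ni i}|\varphi^\HH_e|\le\|\uu^\star\|_1\qquad\text{for all } i\in\V .
\end{equation}

\section{Robust Differentiation Between Networks}\label{sec.diff}
By \eqref{eq.loop}, a bias acts on the agents only through its syndrome. We therefore look for circulations whose syndromes are well separated. The following notions are quantitative counterparts of the edge-indication vectors of \cite{SZ}.
\begin{defn}
A vector $z\in\R^m$ is \emph{locating} if $\|\partial_\HH z-\partial_{\HH'}z\|_\infty\ge1$ for all connected spanning subgraphs $\HH\ne\HH'$. A circulation $z$ is \emph{detecting} if $\|\partial_\HH z\|_\infty\ge1$ for all $\HH$ other than $\G$ and the edgeless graph.
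\end{defn}

\begin{thm}\label{thm.locating}
Every connected graph of arboricity $a$ has a locating integer circulation $z$ with
\[
\|z\|_\infty<27(6a-1)2^a .
\]
It can be constructed in deterministic polynomial time, and any connected spanning subgraph $\HH$ can be recovered from $\partial_\HH z$ in $O(m)$ arithmetic operations.
\end{thm}

The proof uses three lemmas. The first solves the problem when $z$ need not be a circulation. To obtain a circulation we must give up control of the values on a spanning tree, and the other two lemmas show how to recover the edges of that tree separately.

\begin{lem}\label{lem.forest}
Partition $\EE$ into forests $F_1,\dots,F_a$, and let $\theta_e=2^{j-1}$ for $e\in F_j$. Any subgraph $\HH$, connected or not, can be recovered from $\partial_\HH\theta$ modulo $2^a$ in $O(m)$ operations.
\end{lem}
\begin{proof}
Suppose that the edges of $\HH$ in $F_1,\dots,F_{j-1}$ are known, and subtract their contributions. Modulo $2^j$, the entry at a node is now $2^{j-1}$ times its degree in $\HH\cap F_j$. At a leaf of $F_j$, this tells whether the leaf edge is in $\HH$. Subtract its contribution if it is, remove it from $F_j$, and repeat until $F_j$ is empty.
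\end{proof}

A depth-first search (DFS) tree is rooted, and every edge outside it joins a node to one of its ancestors. Its leaves are the nodes without children.
\begin{lem}\label{lem.dfs}
In a connected graph of arboricity at most $a$, one can find in polynomial time a DFS tree each of whose leaves has degree at most $3a-1$ in the graph.
\end{lem}
\begin{proof}
Root the trees of the $a$ forests and direct their edges toward the roots, so that all out-degrees are at most $a$. Call a node of degree at least $3a$ a \emph{hub}. Any $s$ hubs receive at least $2as$ edges, and so have at least $2s$ distinct in-neighbors. By Hall's theorem, we can assign to each hub two of its neighbors, called its \emph{guards}, so that no node guards two hubs.

Run a DFS with the following rule: when a guard is discovered and its hub is still undiscovered, move to the hub at once. Then at the moment a hub is discovered, at most one of its guards has been discovered. The hub thus has an undiscovered neighbor, and it acquires a child.
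\end{proof}

\begin{lem}\label{lem.tree}
Let $\G$ be $2$-connected, with arboricity at most $a$. One can find in polynomial time a spanning tree $\T$ and integer circulations $\psi,\chi$ with the following property. For any $\HH$ without isolated nodes, $\HH\cap\T$ can be recovered in $O(m)$ operations from $\partial_\HH\psi$ modulo $27$ and $\partial_\HH\chi$ modulo $6a-1$.
\end{lem}
\begin{proof}
Let $\T$ be the tree of Lemma \ref{lem.dfs}, and orient every edge from the descendant to the ancestor. For a node $v$ other than the root, let $e_v$ be the tree edge leaving $v$. Among the non-tree edges leaving $v$, let $e_v'$ be the one ending closest to the root, if there are any. When there are none, terms involving $e'_v$ are omitted below. Every leaf has an edge $e_v'$, as its degree is at least $2$. Call a node \emph{interior} if it is neither the root nor a leaf.

\emph{Construction of $\chi$.} Let $\chi$ be the circulation equal to $1$ on all non-tree edges. Consider a leaf $v$ of degree $d$. All of its edges leave it, so $\chi_{e_v}=-(d-1)$. If $e_v\in\HH$, then $-(d-1)\le(\partial_\HH\chi)_v\le0$. If $e_v\notin\HH$, then $1\le(\partial_\HH\chi)_v\le d-1$, because $v$ is not isolated in $\HH$. These are $2d-1<6a-1$ consecutive integers. Hence the residue of $(\partial_\HH\chi)_v$ modulo $6a-1$ tells whether $e_v\in\HH$.

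\emph{Construction of $\psi$.} Let $\B$ be the graph formed by all the edges $e_v$ and $e_v'$. Split each interior node $v$ of $\B$ into a node $v^-$, which keeps the entering edges, and a node $v^+$, which keeps $e_v$ and $e_v'$. Add a new edge $e_v''$ from $v^-$ to $v^+$, and call the resulting graph $\B'$.

We claim that $\B'$ is bridgeless. Each edge $e_p'$ closes a cycle with the tree path between its ends. This gives a cycle of $\B'$, which contains $e_p$ and $e_p'$, as well as $e_v$ and $e_v''$ for every node $v$ strictly inside the path. It remains to see that every interior node $v$ is strictly inside such a path. As $v$ is not a cut node, some non-tree edge leads from a proper descendant $p$ of $v$ to a proper ancestor of $v$. The edge $e_p'$ then does so too, proving the claim.

Take circulations $\psi^1,\psi^2,\psi^3$ on $\B'$ as in Proposition \ref{prop.tools}(ii). Contracting the new edges and extending by zero turns them into circulations on $\G$ that are supported on $\B$. Put $\psi=\psi^1+3\psi^2+9\psi^3$. We will use the fact that
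\begin{equation}\label{eq.27}
s_1+3s_2+9s_3\not\equiv0\pmod{27}
\end{equation}
for integers $s_\ell\in[-2,2]$ that are not all zero. It holds because the first nonzero $s_\ell$ is not divisible by $3$. In particular, $\psi_e\not\equiv0\pmod{27}$ for all $e\in\B$.

We claim that for an interior node $v$, distinct subsets of $\{e_v,e_v'\}$ have distinct $\psi$-sums modulo $27$. Up to sign, the difference of two such sums is $\psi_{e_v}$, $\psi_{e_v'}$, or $\psi_{e_v}\pm\psi_{e_v'}$. The first two are nonzero modulo $27$. For the others, conservation at $v^+$ gives
\[
\psi^\ell_{e_v}\pm\psi^\ell_{e_v'}\equiv\psi^\ell_{e_v''}\pmod 2 .
\]
The right-hand side is odd for some $\ell$, so \eqref{eq.27} applies.

\emph{Recovery.} Visit the nodes other than the root, each after all of its descendants. At $v$ we decide which of $e_v,e_v'$ lie in $\HH$. The edges of $\B$ entering $v$ leave descendants of $v$, so they have been decided already. Removing their contributions from $(\partial_\HH\psi)_v$ leaves the $\psi$-sum of $\HH\cap\{e_v,e_v'\}$ modulo $27$. If $v$ is interior, this decides both edges. If $v$ is a leaf, then $\chi$ decides $e_v$, after which the $\psi$-sum decides $e_v'$.
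\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.locating}]
Suppose first that $\G$ is $2$-connected, with arboricity at most $a$. Take $\T,\psi,\chi$ from Lemma \ref{lem.tree}. Let $\tilde\theta$ be the circulation that agrees outside $\T$ with the vector $\theta$ of Lemma \ref{lem.forest}. The numbers $27$, $6a-1$ and $2^a$ are pairwise coprime. By Lemma \ref{lem.crt}, there is an integer circulation $z$ of the stated amplitude which is congruent to $\psi$, $\chi$ and $\tilde\theta$, respectively, modulo these numbers.

Given $\partial_\HH z$, its first two residues yield $\HH\cap\T$ by Lemma \ref{lem.tree}. We can then compute
\[
\partial_\HH z-\partial_{\HH\cap\T}\,z\equiv\partial_{\HH\setminus\T}\,\theta\pmod{2^a},
\]
and Lemma \ref{lem.forest} yields $\HH\setminus\T$.

For a general connected graph, use this construction on each $2$-connected block, and put $z_e=0$ on the bridges. A connected $\HH$ contains all bridges, and meets each block in a connected spanning subgraph of that block. The blocks can be ordered so that each shares at most one node with the union of the later ones. We decode them in this order, subtracting each block's contribution once it is known. When a block is reached, the remaining vector equals the block's own syndrome at all of its nodes but one, and the last entry is determined because the entries sum to zero.

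Thus $\partial_\HH z$ determines $\HH$. Distinct integer vectors are at distance at least $1$, so $z$ is locating.
\end{proof}

Theorem \ref{thm.locating} joins two properties that \cite[Theorems 4 and 5]{SZ} obtain from separate random vectors, namely telling faulty graphs apart and leaving the faultless network unaffected. We next show that the exponent $a$ cannot be lowered on any graph. The second part shows that this limitation is shared by all schemes that compare steady-states under one constant bias.

\begin{thm}\label{thm.lower}
Let $\G$ be connected, with arboricity $a$.
\begin{enumerate}
\item[i)] Every locating vector $z\in\R^m$ satisfies $\|z\|_\infty\ge(2^{a-3}-1)/(2a)$.
\item[ii)] Take any strictly increasing functions $k_i^{-1}$, any nondecreasing functions $\gamma_e$, and any $w\in\R^m$. Suppose that \eqref{eq.ss} has solutions $\yy_\HH$, one for each connected $\HH$, which lie in a cube of side $R$ and have pairwise $\ell_\infty$-distances at least $\eta>0$. Then $R/\eta\ge2^{a-3}-1$.
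\end{enumerate}
\end{thm}
\begin{proof}
We may assume that $a\ge4$. By Proposition \ref{prop.tools}(i), some set $X$ of $s\ge2$ nodes spans $m_X$ edges, where
\[
(a-1)(s-1)<m_X\le a(s-1).
\]
As $m_X\le\binom s2$, we have $s>2(a-1)$. Fix a spanning tree of each component of the graph induced on $X$. Consider the family of subgraphs containing these trees and all edges not spanned by $X$. Its members are connected. The number of edges left free is at least $(a-2)(s-1)\ge(a-3)s$, so the family has at least $2^{(a-3)s}$ members. We use the fact that a box with sides $\ell_i$ contains at most $\prod_i(\ell_i+1)$ points with pairwise $\ell_\infty$-distances at least $1$.

i) The syndromes of the family agree outside $X$. At $i\in X$ they lie in an interval of length $d_i\|z\|_\infty$, where $d_i$ is the degree of $i$ within $X$. As $\sum_{i\in X}d_i\le2as$, the inequality of arithmetic and geometric means gives
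\[
2^{(a-3)s}\le\prod_{i\in X}(d_i\|z\|_\infty+1)\le(2a\|z\|_\infty+1)^s .
\]

ii) We claim that for distinct members $\HH,\HH'$, the norm $\|\yy_\HH-\yy_{\HH'}\|_\infty$ is attained in $X$. Suppose it is attained at $i\notin X$, say with $(\yy_\HH)_i>(\yy_{\HH'})_i$. The two graphs have the same edges at $i$. In row $i$ of \eqref{eq.ss}, the term of an edge $\{i,j\}$ is a nondecreasing function of $\yy_i-\yy_j$, so it is at least as large for $\HH$ as for $\HH'$. The term $k_i^{-1}$ is strictly larger for $\HH$. The row cannot then vanish for both graphs, proving the claim. Counting the restrictions to $X$ gives $2^{(a-3)s}\le(R/\eta+1)^s$.
\end{proof}

\begin{rem}\label{rem.k2}
Theorem \ref{thm.locating} does not extend to all subgraphs. The complete bipartite graph $K_{2,\Delta}$ has arboricity $2$, and consists of $\Delta$ paths between two nodes. A circulation $z$ on it is a list of path values $b_1,\dots,b_\Delta$ with zero sum. The syndrome of a union $J$ of paths is $\pm\sum_{j\in J}b_j$ at the two nodes, and zero elsewhere. Separating the $2^\Delta-1$ nonempty unions therefore requires $\|z\|_\infty\ge(2^\Delta-2)/\Delta$.
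\end{rem}

Detection, on the other hand, is possible with small amplitude even for disconnecting faults. The next result is a deterministic and quantitative counterpart of \cite[Theorem 5]{SZ}.

\begin{thm}\label{thm.detecting}
Every $2$-connected graph of maximal degree $\Delta$ has a detecting integer circulation $z$ with $\|z\|_\infty<16\Delta$, which can be constructed in deterministic polynomial time. On $K_{2,\Delta}$ with $\Delta\ge2$, every detecting circulation has $\|z\|_\infty\ge(\Delta-1)/2$.
\end{thm}
\begin{proof}
Number the nodes as in Proposition \ref{prop.tools}(iii), and orient each edge toward its later end. Choose a prime $q$ with $\Delta<q\le2\Delta$. It is odd, as $\Delta\ge2$.

We first define a circulation $\chi$ modulo $q$, treating $v_1,\dots,v_{n-1}$ in turn. Let $\beta$ be the total value entering $v_i$, and let $d\ge1$ be the number of edges leaving it. If $\beta\not\equiv0$, give each of them the value $\beta d^{-1}$. If $\beta\equiv0$, give them the values $1,\dots,1,1-d$. In both cases, no nonempty proper subset of these edges has zero sum. Indeed, in the first case the sum is $j\beta d^{-1}$ with $0<j<d$. In the second, either the subset or its complement consists of $j$ ones, with $0<j<d$, and the total is zero. Conservation at $v_n$ follows from conservation at the other nodes. Completing from the edges outside a spanning tree, we lift $\chi$ to an integer circulation.

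Next, split each $v_i$ with $1<i<n$ as in the proof of Lemma \ref{lem.tree}. Every edge of the split graph, other than $\{v_1,v_n\}$, lies on a directed path from $v_1$ to $v_n$, which forms a cycle with $\{v_1,v_n\}$. The split graph is thus bridgeless. For the circulations of Proposition \ref{prop.tools}(ii), the combination $\psi=\psi^1+2\psi^2+4\psi^3$ is nonzero modulo $8$ on every edge. After contracting the new edges, the total $\psi$-value leaving $v_i$ is nonzero modulo $8$ for $1<i<n$.

By Lemma \ref{lem.crt}, there is an integer circulation $z$ with $z\equiv\chi\pmod q$, $z\equiv\psi\pmod8$, and $\|z\|_\infty<8q\le16\Delta$. Suppose that $\partial_\HH z=0$. The complement of $\HH$ then has zero syndrome too. All edges at $v_1$ leave it, so by the property of $\chi$, either all or none of them are in $\HH$. Passing to the complement if needed, we assume that none are. Suppose that no edge at $v_1,\dots,v_{i-1}$ is in $\HH$, where $1<i<n$. Then all edges of $\HH$ at $v_i$ leave it. Modulo $q$, we see that they are all or none of the leaving edges, and modulo $8$, that they are not all of them. By induction, $\HH$ is edgeless. Hence $z$ is detecting.

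For the lower bound we use the notation of Remark \ref{rem.k2} and a standard ordering argument for zero-sum sequences \cite{Lambert}. Order the $b_j$ by choosing a negative term whenever the partial sum is positive, and a nonnegative term otherwise. All partial sums then have absolute value at most $\|z\|_\infty$. Two of the partial sums of lengths $0,\dots,\Delta-1$ differ by at most $2\|z\|_\infty/(\Delta-1)$. Their distance is the norm of the syndrome of a nonempty proper union of paths, so it is at least $1$.
\end{proof}

\section{Monitoring Network Faults}\label{sec.mon}
We now apply these vectors to the three problems. All of our protocols use biases of the form
\begin{equation}\label{eq.bias}
w=\varphi^{\Hh}+\alpha z,\qquad z\in\Z^m,\quad\|z\|_\infty\le K,
\end{equation}
where $\Hh$ is balanced and $K$ is given in each theorem. The step $\alpha>0$ is any number with $\alpha\ge4\|\uu^\star\|_1$. Remark \ref{rem.chop} explains how to lift this last condition.

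Put $U=\|\uu^\star\|_1+\alpha\Delta K$. By uniform continuity on compact sets, we can choose $\e>0$ such that for all $i$ and all $|\uu|\le U$,
\begin{equation}\label{eq.eps}
|\yy-k_i(\uu)|\le2\e\quad\Longrightarrow\quad|k_i^{-1}(\yy)-\uu|<\alpha/4 .
\end{equation}
If the maps $k_i^{-1}$ are $L$-Lipschitz, $\e=\alpha/(9L)$ will do. In Assumption \ref{as.ctrl} we take $\delta=\omega(\e)/(2\e)$.

Time is divided into windows $(t_j,t_{j+1})$, and the bias is constant on each. At the end of a window, the monitor receives the time average of each output $y_i$, up to an arbitrary error of size at most $\e$. Denote this number by $\bar y_i$. The \emph{reading} $c\in\Z^n$ is obtained by rounding each $-k_i^{-1}(\bar y_i)/\alpha$ to the nearest integer. A window is \emph{exact} if $\varsigma$ equals some graph $\HH$ throughout it and $c=\partial_\HH z$. We allow two schedules.
\begin{enumerate}
\item[(S1)] A number $\bar S>0$ is known such that $S_{i,k_i(\uu)}(x_i(t))\le\bar S$ for all $i$, $t$ and $|\uu|\le U$. We take $t_j=jT$, where $T=2\bar S/\omega(\e)$.
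\item[(S2)] No such number is known. We take $t_0=0$ and $t_j=j!$ for $j\ge1$.
\end{enumerate}
The next proposition takes the place of the convergence assertion protocol of \cite{SZ}. It is proved in Section \ref{sec.read}.
\begin{prop}\label{prop.read}
Let Assumptions \ref{as.agents} and \ref{as.ctrl} hold, and let the bias in each window have the form \eqref{eq.bias}. Under (S1), every window on which $\varsigma$ is constant is exact. Under either schedule, all but finitely many windows are exact.
\end{prop}
In the complexity statements, an arithmetic operation on real numbers or an evaluation of $k_i^{-1}$ counts as one step.

\subsection{Detecting Network Faults}
\begin{cor}\label{cor.det}
Let Assumptions \ref{as.agents} and \ref{as.ctrl} hold with $K=16\Delta$, let $\sum_i\uu_i^\star=0$, and let $\G$ be $2$-connected. Apply the bias $\varphi^\G+\alpha z$, with $z$ from Theorem \ref{thm.detecting}, and declare a fault at the first nonzero reading. Under (S1), this solves Problem \ref{pr.det}.
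\end{cor}
\begin{proof}
In a faultless run, all readings equal $\partial_\G z=0$, and Proposition \ref{prop.conv}(i) gives convergence. If some but not all edges fail, then any later window without a new fault is exact, and its reading is nonzero by Theorem \ref{thm.detecting}.
\end{proof}

\subsection{Locating Network Faults with a Constant Bias}
\begin{thm}[Network Fault Location]\label{thm.location}
Let Assumptions \ref{as.agents} and \ref{as.ctrl} hold with $K=162\,a2^a$, let $\sum_i\uu_i^\star=0$, and let $\G$ be connected. Apply the bias $\varphi^\G+\alpha z$, with $z$ from Theorem \ref{thm.locating}, and decode each reading as in that theorem. Under either schedule, this solves Problem \ref{pr.loc} with $O(m)$ operations per window. Under (S1), the estimate at time $t\ge2T$ equals $\varsigma(t)$ whenever $\varsigma$ is constant and connected on $[t-2T,t]$.
\end{thm}
\begin{proof}
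As $\partial_\G w=-\uu^\star$, Proposition \ref{prop.conv}(i) gives convergence in a faultless run. After an exact window with a connected graph, the decoder returns that graph. Both claims now follow from Proposition \ref{prop.read}, since under (S1) the last window completed by time $t$ lies in $[t-2T,t]$.
\end{proof}

\subsection{Isolating Network Faults}
To restore the goal, the monitor must also reset the bias. As in \cite{SZ}, we alternate between a stable phase and an exploratory phase. We wish to cover disconnecting faults, so the exploratory phase uses the vector $\theta$ of Lemma \ref{lem.forest}. An inexact window can produce a wrong estimate $\Hh$, so the stable phase must also notice edges that were mistakenly declared faulty.

Every subgraph of $\G$ has average degree below $2a$. We can thus order the nodes so that each has at most $2a-1$ later neighbors. Orient each edge toward its later end. For a balanced $\Hh$, define $z^\Hh\in\Z^m$ as follows. On each $2$-connected block of $\Hh$, it is $2a$ times the circulation that Theorem \ref{thm.detecting} gives for the block. On the bridges of $\Hh$ it is $0$, and on the edges outside $\Hh$ it is $1$. Then $\partial_\Hh z^\Hh=0$ and $\|z^\Hh\|_\infty<32a\Delta$.

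This vector may miss some faults. The next lemma shows that those it misses are harmless.
\begin{lem}\label{lem.harmless}
Let $\HH$ and $\Hh$ be balanced, with $\partial_\HH z^\Hh=0$. Then $\partial_\HH\varphi^\Hh=-\uu^\star$. If $\HH$ is connected, then $\HH=\Hh$.
\end{lem}
\begin{proof}
Suppose that $\HH\setminus\Hh$ is nonempty, and let $i$ be the earliest node touching it. Between $1$ and $2a-1$ of its edges leave $i$, and none enters $i$. Then $(\partial_\HH z^\Hh)_i\not\equiv0\pmod{2a}$, a contradiction. Hence $\HH\subseteq\Hh$.

The restriction of $z^\Hh$ to $\HH$ is now a circulation on $\Hh$. Every cycle lies in a single block, so its further restriction to any block of $\Hh$ is a circulation. By Theorem \ref{thm.detecting}, $\HH$ contains all or none of the edges of each block. Removing all edges of a block separates its nodes, so $\HH=\Hh$ if $\HH$ is connected.

Let $e\notin\HH$ be an edge of the forest defining $\varphi^\Hh$, and let $X$ be the node set of one of the two subtrees it separates. Any other edge of $\Hh$ with exactly one end in $X$ lies on a cycle with $e$. It thus belongs to the block of $e$, and is not in $\HH$. Therefore $X$ is a union of components of $\HH$, and $|\varphi^\Hh_e|=|\sum_{i\in X}\uu_i^\star|=0$. So $\varphi^\Hh$ is supported on $\HH$, and $\partial_\HH\varphi^\Hh=\partial_\Hh\varphi^\Hh=-\uu^\star$.
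\end{proof}

\begin{algorithm}[t]
\caption{Network Fault Isolation}\label{alg}
\begin{algorithmic}[1]
\State Set $\Hh=\G$.
\State\label{st.stable} \emph{Stable phase:} apply $w=\varphi^\Hh+\alpha z^\Hh$ until a window gives a nonzero reading.
\State \emph{Exploratory phase:} apply $w=\varphi^\Hh+\alpha\theta$ for one window, and decode the reading by Lemma \ref{lem.forest}.
\State If the decoder returns a balanced graph, replace $\Hh$ by it. In any case, go to step \ref{st.stable}.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Network Fault Isolation]\label{thm.isolation}
Let Assumptions \ref{as.agents} and \ref{as.ctrl} hold with $K=\max\{32a\Delta,2^{a-1}\}$, let $\sum_i\uu_i^\star=0$, and let $\G$ be connected. Consider a run with any number of faults and with final graph $\HH$.
\begin{enumerate}
\item[i)] If $\HH$ is balanced, then under either schedule, Algorithm \ref{alg} changes the bias finitely many times and $y(t)\to\yy^\star$. Under (S1), no change occurs later than $3T$ after the last fault. If $\HH$ is connected, then the final estimate is $\HH$.
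\item[ii)] If $\HH$ is not balanced, then no protocol with bounded inputs achieves $y(t)\to\yy^\star$.
\end{enumerate}
The algorithm is deterministic, and uses time polynomial in $n$ for its initialization and for each window.
\end{thm}
\begin{proof}
Part ii) is Proposition \ref{prop.conv}(ii). For part i), Proposition \ref{prop.read} gives an index $j$ such that window $j$ and all later windows are exact, with graph $\HH$.

If window $j$ is stable and $\partial_\HH z^\Hh=0$, then all later readings are zero and the phase never ends. Otherwise, window $j$ or window $j+1$ is exploratory. It sets $\Hh=\HH$, after which all readings equal $\partial_\HH z^\HH=0$. In both cases, from time $t_{j+2}$ on the algorithm remains in one stable phase, with $\partial_\HH z^\Hh=0$.

By Lemma \ref{lem.harmless}, we then have $\partial_\HH w=-\uu^\star$, and $\Hh=\HH$ if $\HH$ is connected. Proposition \ref{prop.conv}(i) gives $y(t)\to\yy^\star$. Under (S1), we can take $t_j$ within $T$ of the last fault, which gives the time bound. Finally, the vectors $\varphi^\Hh$ and $z^\Hh$ are computed only for the current estimate, so the complexity claim follows from Proposition \ref{prop.tools}, Lemma \ref{lem.forest} and Theorem \ref{thm.detecting}.
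\end{proof}

Let $\lambda^\star$ be the least number of edges between $X$ and $\V\setminus X$, over all sets $X$ with $\sum_{i\in X}\uu_i^\star\ne0$. We put $\lambda^\star=\infty$ if there is no such set.
\begin{cor}\label{cor.threshold}
Let Assumption \ref{as.agents} hold and let $\sum_i\uu_i^\star=0$. Problem \ref{pr.iso} can be solved with bounded inputs if and only if $r<\lambda^\star$, and Algorithm \ref{alg} then solves it. In particular, it isolates any $k-1$ faults if $\G$ is $k$-edge-connected, and hence if $\G$ is $k$-connected.
\end{cor}
\begin{proof}
The least number of edges whose removal leaves an unbalanced graph is $\lambda^\star$, so Theorem \ref{thm.isolation} gives the first claim. The sets $X$ in the definition of $\lambda^\star$ are nonempty and proper, so $\lambda^\star\ge k$ in a $k$-edge-connected graph.
\end{proof}

\begin{rem}\label{rem.old}
If computation and robustness are of no concern, the range $r<\lambda^\star$ can also be reached within the setting of \cite{SZ}, where convergence of the closed loops and an assertion protocol are granted. The proof of \cite[Theorem 8]{SZ} needs $2$-connectivity only to show that a stable phase with a wrong estimate ends. That step can be omitted, since a stable phase that never ends converges to $\yy^\star$ by the definition of the assertion protocol.
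\end{rem}

\section{Online Reading of Syndromes}\label{sec.read}
It remains to show that averaged outputs reveal the syndrome. Because the controllers are bounded, each agent can be treated separately.

\begin{proof}[Proof of Proposition \ref{prop.read}]
Consider a window of length $T_j=t_{j+1}-t_j$ on which $\varsigma=\HH$, and fix a node $i$. Let $\uu=-(\partial_\HH w)_i$ and $\yy=k_i(\uu)$. By \eqref{eq.load} and \eqref{eq.bias}, $|\uu|\le U$. By \eqref{eq.loop} and Assumption \ref{as.ctrl}, $|u_i(t)-\uu|\le\delta$ on the window. We first show that $c_i=(\partial_\HH z)_i$ provided that
\begin{equation}\label{eq.long}
S_{i,\yy}(x_i(t_j))\le T_j\,\omega(\e)/2 .
\end{equation}
Let $\bar s$ be the average of $|y_i-\yy|$ on the window. Integrating \eqref{eq.pass}, and using $S_{i,\yy}\ge0$ and Jensen's inequality, we get
\[
\omega(\bar s)\le\delta\bar s+\frac{S_{i,\yy}(x_i(t_j))}{T_j}\le\delta\bar s+\delta\e .
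\]
If $\bar s>\e$, convexity gives $\omega(\bar s)\ge\bar s\,\omega(\e)/\e=2\delta\bar s$, contradicting this bound. Hence $\bar s\le\e$, and the measured average satisfies $|\bar y_i-\yy|\le2\e$. By \eqref{eq.eps} and \eqref{eq.load},
\begin{align*}
\big|k_i^{-1}(\bar y_i)+\alpha(\partial_\HH z)_i\big|
&\le|k_i^{-1}(\bar y_i)-\uu|+|(\partial_\HH\varphi^\Hh)_i|\\
&<\alpha/4+\alpha/4 .
\end{align*}
Rounding therefore returns $(\partial_\HH z)_i$.

Under (S1), \eqref{eq.long} holds by the choice of $T$. Under (S2), note that there are finitely many graphs and finitely many biases of the form \eqref{eq.bias}, so only finitely many functions $S_{i,\yy}$ occur above. Throughout the run $|u_i|\le U+\delta$, so each of them satisfies
\[
\dot S_{i,\yy}\le C:=\sup_{s\ge0}\big((2U+\delta)s-\omega(s)\big)<\infty .
\]
The left-hand side of \eqref{eq.long} is thus at most $C_0+Ct_j$ for some constant $C_0$, whereas $T_j=jt_j$ for $j\ge1$. So \eqref{eq.long} holds for all large $j$. Under either schedule, $\varsigma$ is non-constant on at most $m$ windows, which completes the proof.
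\end{proof}

\begin{rem}\label{rem.chop}
The condition $\alpha\ge4\|\uu^\star\|_1$ can be dropped if the bias may alternate. Apply $\varphi^\Hh+\alpha z$ and $\varphi^\Hh-\alpha z$ in two consecutive windows, with measured averages $\bar y^+$ and $\bar y^-$, and round
\[
\big(k_i^{-1}(\bar y_i^-)-k_i^{-1}(\bar y_i^+)\big)/(2\alpha).
\]
The term $\partial_\HH\varphi^\Hh$ cancels. By \eqref{eq.eps}, the result is $(\partial_\HH z)_i$ whenever $\varsigma=\HH$ on both windows and \eqref{eq.long} holds for both. When $\partial_\HH z=0$ the agents do not feel the alternation, so Proposition \ref{prop.conv}(i) still applies. Detection, location and convergence to $\yy^\star$ thus hold for every $\alpha>0$, with each reading taking two windows.
\end{rem}

\begin{rem}
Suppose that $\omega(s)=\rho s^2$ and that the maps $k_i^{-1}$ are $L$-Lipschitz. In Theorem \ref{thm.location}, each interval $k_i([-U,U])$ has length at most $2U/\rho$, and the allowed error is $\e=\alpha/(9L)$. Their ratio is $O(\Delta a2^aL/\rho)$. Sensors with $a+O(\log(2\Delta L/\rho))$ bits of resolution therefore suffice, for any $n$. Theorem \ref{thm.lower}(ii) shows that the term $a$ is unavoidable for steady-state methods with a constant bias.
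\end{rem}

\section{Case Study: Vehicles with Drag on a Toroidal Grid}\label{sec.case}
We evaluate the guarantees for the vehicle model used in \cite{SZ}, to which we add a constant thrust $P_i$:
\[
\dot x_i=-C_ix_i|x_i|+P_i+u_i,\qquad y_i=x_i,
\]
where $C_i\ge C_{\min}>0$. Here $k_i^{-1}(\yy)=C_i\yy|\yy|-P_i$, so a goal is feasible when the total thrust equals the total drag. Since
\[
(x|x|-\yy|\yy|)(x-\yy)\ge\tfrac12|x-\yy|^3,
\]
Assumption \ref{as.agents} holds with $S_{i,\yy}=\frac12(x_i-\yy)^2$ and $\omega(s)=\frac12C_{\min}s^3$. The controllers $g_e(\zeta_e)=(\delta/\Delta)\tanh(\zeta_e-\zeta_e^\star)$ satisfy Assumption \ref{as.ctrl}.

Choose $M\ge\max_i|x_i(0)|$ with $C_iM^2\ge U+\delta+|P_i|$ for all $i$. The interval $[-M,M]$ is then invariant for each agent and contains $k_i([-U,U])$. Hence (S1) applies, with $\bar S=2M^2$ and $T=8M^2/(C_{\min}\e^3)$.

Let $\G$ be the $N\times N$ toroidal grid, with $N\ge3$ and $n=N^2$. It is $4$-regular and $4$-edge-connected, and $a=3$. The theorem of \cite{SZ} covers at most two faults on this graph. Theorems \ref{thm.location} and \ref{thm.isolation} cover any three faults, as well as every larger non-disconnecting set, which may contain as many as $n+1$ of the $2n$ edges. For every $N$, the integer vectors used for detection, isolation and location have amplitudes below $64$, $384$ and $3672$, respectively.

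\section{Conclusion}
We studied link faults in networks of uniformly output-strictly passive agents with bounded static controllers. For a feasible goal, one constant bias locates every non-disconnecting set of faults, and the number of bits it needs is the arboricity of the graph, up to a logarithmic term. We also characterized the faults after which the goal can be restored with bounded inputs, and gave one deterministic protocol, with polynomial time per step, that handles all of them.

The method requires measuring every output. Its biases can also cause large excursions between a fault and its repair, particularly in dense graphs. Open questions include location from a few sensors with a margin independent of $n$, the treatment of prescribed unbounded controllers, and the polynomial gap between Theorems \ref{thm.locating} and \ref{thm.lower}.

\end{document}
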